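\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ind}[1]{I\!\left\{ #1 \right\}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\PF}{\mathbf{P},\mathbf{F}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Long-range forecasts of the semi-Markov beta-Stacy process: convergence, loss of memory, and consistency.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
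We determine what the semi-Markov beta-Stacy process predicts about the distant future. When finitely many communicating states share the same holding time prior, the $h$-step-ahead predictive laws always converge as $h\to\infty$, with no condition on tails or moments. There are three regimes. In one of them the limit is uniform over the states whatever the data, although almost no realization of the prior has a limiting distribution. We also characterize the centering distributions whose limiting forecasts are consistent for every regular choice of the precision. They are those whose mean residual life grows at most linearly. A finite mean is not enough.

\textbf{Running head:} Long-range beta-Stacy forecasts.
\end{abstract}

\section{Introduction}

The semi-Markov beta-Stacy process of \citet{APM} is a conjugate non-parametric prior for the law of a discrete-time semi-Markov process $S$. Given the history $S_{0:u}$, it yields the forecasts $P_h(j)=\Prob{S_{u+h}=j|S_{0:u}}$. In a simulation with the same holding time prior for every state, its authors observed that these forecasts settle down as $h$ grows, near the limiting distribution of the data-generating process. We ask when these two things happen.

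For a fixed semi-Markov process with finite mean holding times, the state probabilities converge by the renewal theorem \citep{Barbu}. With infinite means, the classical limit theorems assume regularly varying tails \citep{Lamperti,Erickson70,Mitov}; see \citet{Kevei} for a weakening of this assumption. The tail of a beta-Stacy process is a product of independent random factors, and need not have any such regularity.

On the Bayesian side, \citet{Coen} compute the renewal function for inter-arrival times driven by a Dirichlet process. \citet{Feigin} and \citet{Epifani} study when the mean of a random distribution is finite. \citet{Wichelhaus} study sufficient conditions for posterior consistency of the mean of a continuous-time beta-Stacy process. We know of no earlier limit theorem for $P_h(j)$ when the means are infinite, and of no necessary and sufficient condition for the consistency of the limit.

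We show that, under a common holding time prior, $P_h(j)$ \emph{always} converges (Theorem \ref{thm:main}). If the random mean holding times are finite, the limit is the posterior mean of the usual limiting distribution. If they are infinite, the answer depends on an explicit series $D$ in the prior parameters. For $D<\infty$, random tail weights take the place of the means. For $D=\infty$, the limit is uniform and the data are forgotten.

The last case is the main one. It cannot be obtained by integrating a limit for fixed processes, because that limit almost surely does not exist (Corollary \ref{cor:osc}). We prove instead that the process is found, with probability tending to one, in the state with the largest truncated mean (Theorem \ref{thm:leader}). This result also allows different priors for different states. The proof represents the occupied state as the gradient of the logarithm of a passage time.

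We then show that the limiting forecasts are consistent for all regular precisions if and only if the mean residual life of the centering distribution grows at most linearly (Theorem \ref{thm:cons}).

Our notation follows \citet{APM}. For a distribution $F$ on the positive integers we also write $\Fb(k)=F((k,+\infty))$. A \emph{sojourn} is a maximal run of times spent in one state. Histories on which we condition are assumed to have positive probability.

Section \ref{sec:def} sets up the model, and Section \ref{sec:tail} describes the tail of the beta-Stacy process. Section \ref{sec:leader} proves that one state dominates, and Section \ref{sec:limit} derives the limits of the forecasts. Section \ref{sec:cons} treats consistency. Examples are given in Section \ref{sec:ex} and final comments in Section \ref{sec:end}.

\section{The model: definitions and basic properties}\label{sec:def}

Let $E$ be a finite set with $d\geq2$ elements. A \emph{characteristic couple} $(\PF)$ consists of a transition matrix $\mathbf P$ on $E$ with zero diagonal and of distributions $F^i$, $i\in E$, on the positive integers. The associated semi-Markov process $(S_t)_{t\geq0}$ visits the states of a Markov chain $(L_n)_{n\geq0}$ with matrix $\mathbf P$, started at $l_0$. Given this chain, the holding times $T_n$ are independent with laws $F^{L_n}$. Let $N(t)$ be the number of jumps up to time $t$, and $l(t)$ the time elapsed at $t$ since the current sojourn began.

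\begin{definition}[\citet{Walker}; \citet{APM}]
For $i\in E$, let $m^i$ be a finite measure on $E\setminus\{i\}$, $c^i$ a positive function, and $F_0^i$ a distribution whose support is the set of all positive integers. Put
\[
a_k^i=c^i(k)F_0^i(\{k\}),\qquad b_k^i=c^i(k)\Fb_0^i(k).
\]
Under the \emph{semi-Markov beta-Stacy} prior, the $i$-th row of $\mathbf P$ is Dirichlet with parameter $m^i$, and
\[
\Fb^i(k)=V_1^i\cdots V_k^i,\qquad V_k^i\sim Beta(b_k^i,a_k^i).
\]
All the rows and all the $V_k^i$ are independent. We say that the holding time prior is \emph{common} if $(c^i,F_0^i)=(c,F_0)$ for all $i$.
\end{definition}

We assume throughout that the directed graph $\{(i,j):m^i(\{j\})>0\}$ is strongly connected. Then $\mathbf P$ is almost surely irreducible, with equilibrium distribution $(e_i)_{i\in E}$. Define the truncated and the full means
\[
\mu^i(t)=\sum_{k=0}^t\Fb^i(k),\qquad \mu^i=\sum_{k=0}^{\infty}\Fb^i(k).
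\]
By Kolmogorov's zero-one law, $\mu^i$ is either almost surely finite or almost surely infinite.

The next lemma collects what ordinary renewal arguments give.

\begin{lemma}\label{lem:fixed}
Fix a couple with $\mathbf P$ irreducible and all $F^i(\{k\})>0$. For every initial state, the following hold as $t\to\infty$.
\begin{enumerate}
\item If all means are finite, then $\Prob{S_t=j}\to e_j\mu^j/\sum_ie_i\mu^i$.
\item If some mean is infinite, then $\Prob{l(t)<K}\to0$ for every $K$, and $\Prob{S_t=j}\to0$ whenever $\mu^j<\infty$.
\item If the means are infinite and, for some sequence $g$, $\Fb^i(k)/g(k)\to W^i\in(0,\infty)$ for all $i$, then $\Prob{S_t=j}\to e_jW^j/\sum_ie_iW^i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_j(t)$ be the probability that a sojourn in $j$ begins at time $t$. Then
\[
\Prob{S_t=j,\ l(t)=k}=v_j(t-k)\Fb^j(k),\qquad 0\leq k\leq t.
\]
The entrances into $j$ form a delayed aperiodic renewal process with mean spacing $\sum_ie_i\mu^i/e_j$. Hence $v_j(t)\to e_j/\sum_ie_i\mu^i$, which is zero if some mean is infinite. Points 1 and 2 follow by dominated convergence.

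For point 3, fix $i,j$ and let $\phi=\Ind{\cdot=j}/e_j-\Ind{\cdot=i}/e_i$. Since $\phi$ has equilibrium mean zero, $\phi=\psi-\mathbf P\psi$ for some $\psi$. Thus $\psi(L_n)+\sum_{k<n}\phi(L_k)$ is a martingale in the filtration $\sigma(L_{0:n},T_{0:n-1})$. Stop it at the bounded stopping time $N(t)+1$. This shows that $\Delta(s)=v_j(s)/e_j-v_i(s)/e_i$ satisfies $|\sum_{s\leq t}\Delta(s)|\leq2\max|\psi|$ for all $t$. Summation by parts gives
\[
\Big|\sum_{k=K}^t\Delta(t-k)\Fb^j(k)\Big|\leq4\max|\psi|\,\Fb^j(K),
\]
while the terms with $k<K$ vanish as $t\to\infty$. Therefore
\[
\frac{\Prob{S_t=j}}{e_j}=\frac1{e_i}\sum_{k=0}^tv_i(t-k)\Fb^j(k)+o(1)=\frac{W^j}{W^i}\,\frac{\Prob{S_t=i}}{e_i}+o(1).
\]
The last step uses $v_i(t)\to0$ and $\Fb^j(k)/\Fb^i(k)\to W^j/W^i$. Since the state probabilities sum to one, point 3 follows.
\end{proof}

\section{The tail of the beta-Stacy process}\label{sec:tail}

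In this section we consider one state and omit its index. Define
\begin{equation}\label{eq:D}
D=\sum_{k\geq1}\frac{a_k}{(a_k+b_k)(1+b_k)}
=\sum_{k\geq1}\frac{F_0(\{k\})}{\Fb_0(k-1)}\cdot\frac1{1+c(k)\Fb_0(k)}.
\end{equation}
Let $\omega_K(\lambda)$ be the supremum of $\Prob{\log\Fb(K)\in B}$ over the Borel sets $B$ of Lebesgue measure at most $\lambda$. The next result makes explicit, for the beta-Stacy process, L\'evy's classical alternative for series of independent random variables.

\begin{proposition}\label{prop:tail}
If $D<\infty$, there are constants $g(k)>0$ such that $\Fb(k)/g(k)$ converges almost surely to a limit $W\in(0,\infty)$. If $D=\infty$, then $\omega_K(\lambda)\to0$ as $K\to\infty$ for every $\lambda$.
\end{proposition}

\begin{proof}
Let $\varphi_k$ be the characteristic function of $\log V_k$. The identity $|\Gamma(x)/\Gamma(x+\mathrm iy)|^2=\prod_{n\geq0}(1+y^2/(x+n)^2)$ gives
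\[
|\varphi_k(y)|^2=\prod_{n\geq0}(1-\epsilon_{k,n}(y)),\qquad
\epsilon_{k,n}(y)=\frac{y^2}{y^2+(b_k+n)^2}\left[1-\frac{(b_k+n)^2}{(a_k+b_k+n)^2}\right]<1.
\]
The bracket is always at most $2a_k/(a_k+b_k)$. It is at least $a_k/(2(a_k+b_k))$ for $0\leq n\leq b_k$, and there are at least $(1+b_k)/2$ such $n$. So, for $y\neq0$, the ratio of $\sum_n\epsilon_{k,n}(y)$ to the $k$-th term of \eqref{eq:D} lies between two positive constants depending only on $y$.

Suppose $D<\infty$. Since $\epsilon_{k,n}(y)$ increases with $|y|$, dominated convergence shows that $\prod_k|\varphi_k(y)|^2$ is continuous at $0$. If $(V_k')$ is an independent copy of $(V_k)$, the series $\sum_k(\log V_k-\log V_k')$ therefore converges in law, and hence almost surely. By Fubini's theorem, we can take $g(k)=V_1'\cdots V_k'$ for a suitable fixed realization of $(V_k')$.

Suppose $D=\infty$, and let $X_K=\sum_{k=2}^K\log V_k$. Its characteristic function $\Phi_K$ tends to zero at every $y\neq0$. The inequality of \citet{Esseen} states that, for an absolute constant $C$,
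\[
Q_K(M):=\sup_x\Prob{x\leq X_K\leq x+M}\leq CM\int_{-1/M}^{1/M}|\Phi_K(y)|\,dy.
\]
Hence $Q_K(M)\to0$ for every $M$. Given $\epsilon>0$, choose $M$ so that the density of $\log V_1$ is at most $M\Ind{-M\leq\cdot\leq0}$ plus a non-negative function of integral at most $\epsilon$. Convolution with the law of $X_K$ gives $\omega_K(\lambda)\leq\epsilon+M\lambda Q_K(M)$.
\end{proof}

\begin{remark}\label{rem:mart}
If $V\sim Beta(b,a)$, then
\begin{equation}\label{eq:second}
\frac{\E{V^2}}{\E V^2}=1+\frac{a}{b(a+b+1)}\leq1+\frac1b.
\end{equation}
So, if $\sum_ka_k/(b_k(a_k+b_k+1))<\infty$, the martingale $\Fb(k)/\Fb_0(k)$ is bounded in $L^2$. Its limit has mean one, and is almost surely positive by the zero-one law. In this case $\mu<\infty$ if and only if $F_0$ has a finite mean.
\end{remark}

\section{Domination by a single state}\label{sec:leader}

Here the holding time priors may differ between states. Let $E_\infty$ be the set of states with $\mu^i=\infty$ almost surely. For $t\geq1$, the \emph{leader} $J_t$ is the almost surely unique state that maximizes $\mu^i(t)$.

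\begin{theorem}\label{thm:leader}
Suppose that $E_\infty\neq\emptyset$ and that $D^i=\infty$ for all $i\in E_\infty$. Then, as $t\to\infty$:
\begin{enumerate}
\item $\max_{i\neq J_t}\mu^i(t)/\mu^{J_t}(t)\to0$ in probability;
\item $\Prob{S_t=J_t}\to1$;
\item $\Prob{S_t=j|S_{0:u}}-\Prob{J_t=j}\to0$ for every $j$ and every history $S_{0:u}$.
\end{enumerate}
\end{theorem}

For a fixed couple, having by far the largest truncated mean does not make a state nearly certain. So point 2 is not a direct consequence of point 1.

\begin{example}
Let $E=\{1,2\}$ and $l_0=1$. Let $F^2(\{1\})=1$, $F^1(\{1\})=1-1/n$ and $F^1(\{n^2\})=1/n$. At $t=n^2+2n-2$ we have $\mu^2(t)/\mu^1(t)\leq1/n$. Yet $S_t=2$ if exactly one of the first $n$ sojourns in state 1 is long. This has probability $(1-1/n)^{n-1}>1/3$.
\end{example}

We will show that such coincidences occupy a set of bounded Lebesgue measure on the scale of $\log\Fb^j(K)$. To do so, we first replace $S$ by a deterministic schedule.

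Fix $K\geq2$. Call each of the first $K$ times of a sojourn a \emph{slot}. Call the rest of the sojourn, if there is any, its \emph{excess}. Let $\xi_1^i,\xi_2^i,\ldots$ be the lengths of the successive excesses in state $i$, and put $A_i(y)=\sum_{n\leq y}\xi_n^i$ for real $y\geq0$. Given the couple, the $\xi_n^i$ are independent, with
\[
\Prob{\xi_n^i>k|\PF}=V_{K+1}^i\cdots V_{K+k}^i,
\]
and they are independent of $(L_n,\min(T_n,K+1))_{n\geq0}$. Let $\HH$ be the $\sigma$-field generated by $\mathbf P$, all the $V_k^i$ with $k\neq K$, and all the $\xi_n^i$.

For $x\in\mathbb R^E$, schedule the $n$-th excess of state $i$ at the \emph{instant} $n\exp(-x_i)$. For $\delta\in\{0,1\}$ and integer $t\geq1$, let
\[
\sigma_t^\delta(x)=\inf\Big\{s>0:\ \delta s+\sum_iA_i(s\exp(x_i))>t\Big\},\qquad
\Lambda_t^\delta(x)=-\log\sigma_t^\delta(x).
\]
The term $\delta s$ accounts for the time spent in slots. Call $x$ \emph{generic} if all $\exp(x_i)$ and all $\exp(x_i-x_j)$, $i\neq j$, are irrational. Almost every $x$ is generic, and its instants are then distinct and irrational. For generic $x$, write $\chi_t^\delta(x)=j$ if $\sigma_t^\delta(x)$ is an instant of state $j$.

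The proof of Theorem \ref{thm:leader} rests on two lemmas.

\begin{lemma}\label{lem:grad}
The function $\Lambda_t^\delta$ is non-decreasing and $1$-Lipschitz in each coordinate. At generic $x$,
\begin{equation}\label{eq:grad}
\frac{\partial\Lambda_t^\delta}{\partial x_j}(x)=\Ind{\chi_t^\delta(x)=j}.
\end{equation}
If $E_\infty\neq\emptyset$, then almost surely, for every $\phi\in L^1(\mathbb R^E)$,
\begin{equation}\label{eq:weak}
\int\phi(x)\left[\Ind{\chi_t^1(x)=j}-\Ind{\chi_t^0(x)=j}\right]dx\to0\qquad\text{as }t\to\infty.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $X_i=\log(e_i\Fb^i(K))$ and $X=(X_i)_{i\in E}$. If $E_\infty\neq\emptyset$, then
\[
\Prob{S_t=j|\HH}-\Prob{\chi_t^0(X)=j|\HH}\to0\quad\text{in }L^1\text{ as }t\to\infty.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Increasing a coordinate of $x$ cannot increase $\sigma_t^\delta$. Increasing all coordinates by $h>0$ divides $\sigma_t^\delta$ by at most $\exp(h)$. This proves the first claim.

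Let $x$ be generic, and let $G(s)$ be the function of $s$ in the definition of $\sigma=\sigma_t^\delta(x)$. Suppose $\sigma=n\exp(-x_i)$ is an instant. Then $G(\sigma-)\leq t<G(\sigma)$, and for $\delta=1$ both inequalities are strict because $\sigma$ is irrational. A small change of $x$ preserves these inequalities and the order of the finitely many instants involved. Thus $\Lambda_t^\delta=x_i-\log n$ near $x$. If $\sigma$ is not an instant, then $\delta=1$ and $\sigma=t-\sum_iA_i(\sigma\exp(x_i))$ is constant near $x$. This proves \eqref{eq:grad}.

Take $i\in E_\infty$. The $\xi_n^i$ have infinite conditional mean. Apply the strong law to $\min(\xi_n^i,M)$ and let $M\to\infty$. Almost surely, for all $\epsilon>0$, this gives
\[
\big(A_i((1+\epsilon)y)-A_i(y)\big)/y\to\infty\qquad\text{as }y\to\infty.
\]
Hence, for every $x$ and all large $s$,
\[
s+\sum_iA_i(s\exp(x_i))\leq\sum_iA_i((1+\epsilon)s\exp(x_i)).
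\]
Since $\sigma_t^1(x)\to\infty$, we get $\sigma_t^1(x)\leq\sigma_t^0(x)\leq(1+\epsilon)\sigma_t^1(x)$ for large $t$. So $\Lambda_t^1-\Lambda_t^0\to0$ pointwise.

Let $\phi$ be the indicator of a bounded box. By \eqref{eq:grad}, integration in $x_j$ turns the bracket in \eqref{eq:weak} into an increment of $\Lambda_t^1-\Lambda_t^0$. This increment is bounded by the side of the box and tends to zero, so \eqref{eq:weak} holds by dominated convergence. Such indicators span a dense subspace of $L^1$ and the bracket is bounded, so \eqref{eq:weak} holds for all $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
We work conditionally on $\HH$, and all constants may depend on $\HH$.

\emph{Step 1: the process in terms of slots.} Let $Y_n\in E\times\{1,\ldots,K\}$ be the state of the $n$-th slot and its position in its sojourn. Then $Y$ is an irreducible Markov chain, independent of $(V_K^i)_{i\in E}$. It is aperiodic because a sojourn can have one slot or two. Its equilibrium probability of $(i,K)$ is
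\[
\gamma_i=e_i\Fb^i(K-1)\Big/\sum_{i'}e_{i'}\mu^{i'}(K-1).
\]
Say that a slot has \emph{mark} $i$ if an excess of state $i$ comes immediately after it. Given $Y$ and the $V_K^i$, the slots with $Y_n=(i,K)$ are marked independently with probability $V_K^i$. Let $\rho(n)$ be the vector of the numbers of marks in the first $n$ slots. Then
\[
\rho(n)/n\to\theta\quad\text{almost surely, where }\theta_i=\gamma_iV_K^i.
\]
The vector $\theta$ has a density $f=\prod_if_i$ that is positive and continuous on $O=\prod_i(0,\gamma_i)$.

Suppose that $\rho(n-1)=r$ and that slot $n$ has mark $j$. The excess after this slot contains time $t$ exactly when
\begin{equation}\label{eq:cover}
n+\sum_iA_i(r_i)\leq t<n+\sum_iA_i(r_i)+\xi_{r_j+1}^j.
\end{equation}
Let $\mathcal C_t$ be the $\HH$-measurable set of pairs $(n,r)$ satisfying \eqref{eq:cover}. Then
\[
\Prob{S_t=j,\ l(t)\geq K|\HH}=\sum_{\mathcal C_t}p(n,r),
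\]
where $p(n,r)=\Prob{\rho(n-1)=r,\text{ slot $n$ has mark }j|\HH}$.

\emph{Step 2: the schedule.} Consider the instant $s=(r_j+1)/\theta_j$. Let $q(n,r)$ be the conditional probability that $n-1<s<n$ and $\lfloor\theta_is\rfloor=r_i$ for all $i\neq j$. On this event, $s=\sigma_t^1(\log\theta)$ exactly when \eqref{eq:cover} holds with $s$ in place of $n$. All the other terms in \eqref{eq:cover} are integers, so this is equivalent to \eqref{eq:cover} itself. Hence
\[
\Prob{\chi_t^1(\log\theta)=j|\HH}=\sum_{\mathcal C_t}q(n,r).
\]

\emph{Step 3: a local estimate.} We claim that, as $n\to\infty$,
\begin{equation}\label{eq:local}
p(n,r)\sim\frac{r_j}{n}\,\frac{f(r/n)}{n^d}\sim q(n,r),
\end{equation}
uniformly for $r/n$ in a compact subset of $O$.

In the event defining $q(n,r)$, the coordinate $\theta_j$ ranges over an interval of length $(r_j+1)/(n(n-1))$. Given $\theta_j$, each other coordinate ranges over an interval of length $1/s\sim1/n$. All these points are within $O(1/n)$ of $r/n$. This proves the claim for $q$.

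For $p$, let $z_i$ be the number of visits of $Y_{1:n-1}$ to $(i,K)$. Apply Azuma's inequality to a martingale built from $Y$ as in Lemma \ref{lem:fixed}. It shows that $|z_i-n\gamma_i|\leq n^{3/4}$ for all $i$, outside an event of probability $o(n^{-d})$. Given $Y$, the counts $\rho_i(n-1)$ are independent and beta-binomial. Outside the exceptional event, Stirling's formula gives, uniformly,
\[
\Prob{\rho_i(n-1)=r_i|Y,\HH}=\binom{z_i}{r_i}\frac{\mathrm B(b_K^i+r_i,\,a_K^i+z_i-r_i)}{\mathrm B(b_K^i,a_K^i)}\sim\frac{f_i(r_i/n)}n.
\]
If also $Y_n=(j,K)$, then, given these counts, slot $n$ is marked with probability
\[
\frac{b_K^j+r_j}{a_K^j+b_K^j+z_j}\sim\frac{r_j}{n\gamma_j}.
\]
Since $\Prob{Y_n=(j,K)|\HH}\to\gamma_j$, this proves \eqref{eq:local}.

\emph{Step 4: summation.} Fix $\epsilon>0$ and a compact box $O'\subset O$ whose interior contains $\theta$ with probability at least $1-\epsilon$. By \eqref{eq:local}, there is $n_0$ such that $|p-q|\leq\epsilon q$ when $n\geq n_0$ and $r/n\in O'$. These pairs contribute at most $\epsilon$ to $\sum_{\mathcal C_t}|p-q|$.

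In the process, the index $n$ of the last slot up to time $t$ tends to infinity and $\rho(n-1)/n\to\theta$. In the schedule, $\sigma_t^1\to\infty$ and $\lfloor\theta_is\rfloor/s\to\theta_i$ as $s\to\infty$. So the other pairs in $\mathcal C_t$ have $p$-mass and $q$-mass at most $\epsilon+o(1)$. It follows that $\sum_{\mathcal C_t}|p-q|\to0$ almost surely.

Now apply \eqref{eq:weak} with $\phi$ equal to the density of $\log\theta$. This replaces $\chi_t^1(\log\theta)$ by $\chi_t^0(\log\theta)$. The latter equals $\chi_t^0(X)$, because $X_i-\log\theta_i$ does not depend on $i$. Finally, $\Prob{l(t)<K}\to0$ by point 2 of Lemma \ref{lem:fixed}. Bounded convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leader}]
For fixed $K\geq2$, define
\[
R_t^i=\E{\min(\xi_1^i,t+1)|\PF}=\sum_{k=0}^t\Fb^i(K+k)/\Fb^i(K).
\]
This depends only on $(V_k^i)_{k>K}$. Moreover,
\begin{equation}\label{eq:R}
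R_t^i\geq1,\qquad\mu^i(t)-K\leq\Fb^i(K)R_t^i\leq\mu^i(t).
\end{equation}

\emph{Point 1.} For $j\in E_\infty$ and $i\neq j$, \eqref{eq:R} gives
\[
\log\frac{\mu^j(t)}{\mu^i(t)}=\log\Fb^j(K)+\log\frac{R_t^j}{\mu^i(t)}+o(1)\quad\text{almost surely}.
\]
The first two terms on the right are independent. So the probability that the left side lies in $[-\lambda,\lambda]$ has limit superior at most $\omega_K^j(2\lambda+2)$. By Proposition \ref{prop:tail}, this bound vanishes as $K\to\infty$. Point 1 follows, since $J_t\in E_\infty$ for all large $t$.

Let $J_t'$ maximize $R_t^i$, and let $J_t''$ maximize $X_i+\log R_t^i$. By \eqref{eq:R}, $\log(R_t^i/\mu^i(t))$ is almost surely bounded in $t$. Hence point 1 implies, for each fixed $K$,
\begin{equation}\label{eq:same}
\Prob{J_t=J_t'=J_t''}\to1.
\end{equation}

\emph{Point 2.} We show that $\Prob{S_t=j,\ J_t\neq j}\to0$ for every $j$. For $j\notin E_\infty$, this follows from Lemma \ref{lem:fixed}. Let $j\in E_\infty$. Since $J_t'$ is $\HH$-measurable, Lemma \ref{lem:comp} and \eqref{eq:same} give
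\begin{equation}\label{eq:reduce}
\Prob{S_t=j,\ J_t\neq j}=\Prob{\chi_t^0(X)=j,\ J_t''\neq j}+o(1).
\end{equation}
Let $\eta_i(y)=\min\{n:A_i(n)>y\}$. For every $x$,
\[
\min_i\eta_i(t/d)\exp(-x_i)\leq\sigma_t^0(x)\leq\min_i\eta_i(t)\exp(-x_i).
\]
We bound $\eta_i$ by the usual truncation argument \citep[cf.][]{Erickson73}, conditionally on the couple. Fix $\lambda>1$. Wald's identity for the variables $\min(\xi_n^i,t+1)$ gives $R_t^i\,\E{\eta_i(t)|\PF}\leq2t+1\leq3t$. So $\eta_i(t)>\lambda t/R_t^i$ has probability at most $3/\lambda$. If $\eta_i(t/d)<t/(\lambda R_t^i)$, the first $\lfloor t/(\lambda R_t^i)\rfloor$ truncated variables sum to more than $t/d$. By Markov's inequality, this has probability at most $d/\lambda$. Thus, with probability at least $1-d(d+3)/\lambda$,
\begin{equation}\label{eq:max}
\Big|\Lambda_t^0(x)-\max_i\big(x_i+\log(R_t^i/t)\big)\Big|\leq\log\lambda\qquad\text{for all }x\in\mathbb R^E.
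\end{equation}

Suppose that \eqref{eq:max} holds. Fix $x_i=X_i$ for $i\neq j$, and let $x_j$ range over the half-line where $j$ does not attain the maximum. The maximum is constant there, so $\Lambda_t^0$ increases by at most $2\log\lambda$ along this half-line. By \eqref{eq:grad}, its points with $\chi_t^0(x)=j$ form a set of Lebesgue measure at most $2\log\lambda$.

This set, the event \eqref{eq:max} and $e_j$ are jointly independent of $\Fb^j(K)$. Therefore \eqref{eq:reduce} yields
\[
\limsup_{t\to\infty}\Prob{S_t=j,\ J_t\neq j}\leq\frac{d(d+3)}\lambda+\omega_K^j(2\log\lambda).
\]
Let $K\to\infty$ and then $\lambda\to\infty$.

\emph{Point 3.} Take $K\geq u$. The law of $S_{0:u}$ given the couple involves only $\mathbf P$ and the $V_k^i$ with $k\leq u$. So $J_t'$ is independent of $S_{0:u}$. The claim follows because $\Prob{S_t=J_t'=J_t}\to1$.
\end{proof}

\section{Limits of the predictive laws}\label{sec:limit}

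We can now answer the first question of the Introduction.

\begin{theorem}\label{thm:main}
Suppose that the holding time prior is common. For every $(c,F_0)$ and every history $S_{0:u}$, the limit $\pi_u(j)=\lim_{h\to\infty}\Prob{S_{u+h}=j|S_{0:u}}$ exists. It is given as follows.
\begin{enumerate}
\item[(I)] If the means are almost surely finite, then
\[
\pi_u(j)=\E{\left.\frac{e_j\mu^j}{\sum_ie_i\mu^i}\right|S_{0:u}}.
\]
\item[(II)] If they are infinite and $D<\infty$, then, with $W^i=\lim_k\Fb^i(k)/g(k)$ as in Proposition \ref{prop:tail},
\[
\pi_u(j)=\E{\left.\frac{e_jW^j}{\sum_ie_iW^i}\right|S_{0:u}}.
\]
\item[(III)] If they are infinite and $D=\infty$, then $\pi_u(j)=1/d$.
\end{enumerate}
The limit is the same for all histories only in case (III).
\end{theorem}

\begin{proof}
Given the couple and $S_{0:u}$, the process starts afresh at its first jump after $u$. The limits in Lemma \ref{lem:fixed} do not depend on the initial state. So (I) and (II) follow from that lemma and dominated convergence. In case (III), the $F^i$ are independent and identically distributed. Hence $\Prob{J_t=j}=1/d$, and Theorem \ref{thm:leader} applies.

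In cases (I) and (II), the ratio for $j=l_0$ is strictly increasing in $V_1^{l_0}$ when the other variables are fixed. Observing $S_1=l_0$ reweights the prior in proportion to $V_1^{l_0}$. So $\pi_1(l_0)>\pi_0(l_0)$ for this history.
\end{proof}

In case (III), the convergence comes entirely from averaging over the prior.

\begin{corollary}\label{cor:osc}
In case (III), almost surely and for every $j$, both $\Prob{S_t=j|\PF}$ and the occupation fraction $t^{-1}\sum_{s=1}^t\Ind{S_s=j}$ have limit inferior $0$ and limit superior $1$.
\end{corollary}

\begin{proof}
For $\epsilon t\leq s\leq t$ we have $\epsilon\mu^i(t)\leq\mu^i(s)\leq\mu^i(t)$. By point 1 of Theorem \ref{thm:leader}, with probability tending to one, $J_s=J_t$ for all such $s$. By point 2, both quantities therefore differ from $\Ind{J_t=j}$ by terms that vanish in probability. Choose $t_n\to\infty$ along which these terms vanish almost surely.

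Let $\mathcal G_K=\sigma(V_k^i:k\leq K,\ i\in E)$. By \eqref{eq:same}, $\Prob{J_t=j|\mathcal G_K}\to1/d$ in $L^1$. Fatou's lemma gives $\Prob{J_{t_n}=j\text{ infinitely often}|\mathcal G_K}\geq1/d$. Letting $K\to\infty$, L\'evy's zero-one law shows that this event has probability one. As this holds for each of the $d\geq2$ states, the claim follows.
\end{proof}

\section{Consistency of the limiting forecasts}\label{sec:cons}

We keep a common holding time prior. The data now come from a fixed couple $(\mathbf P_\circ,\mathbf F_\circ)$, whose characteristics carry the subscript $\circ$.

\begin{definition}
The couple $(\mathbf P_\circ,\mathbf F_\circ)$ is \emph{admissible} if $\mathbf P_\circ$ is irreducible, $P_\circ^{i,j}=0$ whenever $m^i(\{j\})=0$, and all the means $\mu_\circ^i$ are finite. Its limiting distribution is $\nu_j=e_{\circ j}\mu_\circ^j/\sum_ie_{\circ i}\mu_\circ^i$. The prior is \emph{long-range consistent} if, under every admissible couple, $\pi_u\to\nu$ almost surely as $u\to\infty$.
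\end{definition}

We recall the posterior given $S_{0:u}$ \citep[Theorem 4.1]{APM}. The rows of $\mathbf P$ are Dirichlet, with the transition counts added to $m^i$. For a given state, let $n_k$ be the number of completed sojourns of length $k$. Let $s_k$ be the number of sojourns known to last more than $k$. The current sojourn counts for $k\leq l(u)$, so $s_0$ is the number of sojourns begun. All components remain independent, and
\[
V_k\,|\,S_{0:u}\sim Beta(b_k+s_k,\ a_k+n_k).
\]
We write $F_*$ for the posterior mean of $F$. By the strong law, under an admissible couple the posteriors of $e_i$ and of each fixed $\Fb^i(k)$ almost surely concentrate at the true values. Only the tails are in question.

\begin{proposition}\label{prop:uniform}
In cases (II) and (III), $\pi_u(j)\to1/d$ almost surely under any admissible couple whose holding time laws have the same finite largest support point. In particular, the prior is not long-range consistent.
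\end{proposition}

\begin{proof}
Only case (II) needs proof. Let $K$ be the largest support point. The variables $W^i/\Fb^i(K)$ keep their prior laws, so they are independent and identically distributed. Since $s_K^i=0$, the posterior of $n_K^iV_K^i$ tends to the $Gamma(b_K,1)$ law. Both $n_K^i/N(u)$ and, in posterior probability, $e_i\Fb^i(K-1)$ tend to $e_{\circ i}F_\circ^i(\{K\})>0$. So the posterior of $(N(u)e_iW^i)_{i\in E}$ converges to that of $d$ independent, identically distributed, positive variables. Hence $\pi_u(j)\to1/d$. Already for $K=2$, there are such couples with $\nu$ not uniform.
\end{proof}

Call the precision $c$ \emph{regular} if $\sup_{k\leq k'}b_k/(1+b_{k'})<\infty$. This holds whenever $b_k=c(k)\Fb_0(k)$ is bounded or monotone. The \emph{mean residual life} of $F_0$ is
\[
\varrho_k=\sum_{r\geq k}\Fb_0(r)/\Fb_0(k).
\]

\begin{theorem}\label{thm:cons}
For a centering distribution $F_0$, the following are equivalent:
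\begin{enumerate}
\item $\sup_{k\geq1}\varrho_k/k<\infty$;
\item the prior is long-range consistent for every regular precision.
\end{enumerate}
If $F_0$ has a finite mean but point 1 fails, then for any state $j$ there are a regular precision and an admissible couple such that $\limsup_u\pi_u(j)=1$ almost surely.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Since $F_0$ has a finite mean, we are in case (I). Put $B_k=\max(1,b_1,\ldots,b_k)$. Choose $C\geq1$ such that $B_k\leq C(1+b_k)$ and $\varrho_k\leq Ck$ for all $k\geq1$. It suffices to show, for each state, that almost surely
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_{u\to\infty}\sum_{k\geq K}\Fb_*(k)=0.
\end{equation}
Indeed, the posterior of each $\mu^i$ then concentrates at $\mu_\circ^i$, and $\pi_u\to\nu$ by bounded convergence.

We have $s_r+n_r=s_{r-1}$ for all $r\geq1$ except at most one, where censoring gives $s_r+n_r=s_{r-1}-1$. Therefore
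\begin{equation}\label{eq:tele}
\Fb_*(k)\leq\prod_{r=1}^k\frac{B_k+s_r}{B_k+s_r+n_r}\leq\frac{2(B_k+s_k)}{s_0}.
\end{equation}
Fix $K\geq1$ and let $\kappa=\min\{k\geq K:s_k<B_k/(2C)\}$. By \eqref{eq:tele},
\begin{equation}\label{eq:before}
\Fb_*(k)\leq6Cs_k/s_0\quad\text{for }K\leq k<\kappa,\qquad\Fb_*(\kappa)\leq3B_\kappa/s_0.
\end{equation}

Put $w_k=a_k+b_k$. The relation $\varrho_{k-1}=1+\varrho_kb_k/w_k$ gives, by telescoping,
\begin{equation}\label{eq:after}
\sum_{k\geq\kappa}\Fb_*(k)=\Fb_*(\kappa)\varrho_\kappa+\sum_{k>\kappa}\varrho_k\left[\Fb_*(k)-\frac{b_k}{w_k}\Fb_*(k-1)\right].
\end{equation}
The bracket vanishes beyond the range of the data, and in general it equals
\[
\Fb_*(k-1)\frac{s_ka_k-n_kb_k}{w_k(w_k+s_k+n_k)}\leq F_*(\{k\})\frac{s_k}{b_k}.
\]
If $k>\kappa$ and $s_k\geq1$, then $B_\kappa>2C$, and so $b_k\geq B_\kappa/C-1\geq B_\kappa/(2C)$. By \eqref{eq:before}, the last sum in \eqref{eq:after} is thus at most
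\[
\Fb_*(\kappa)\,\frac{2C^2}{B_\kappa}\max_{k>\kappa}ks_k\leq\frac{6C^2}{s_0}\max_{k\geq K}ks_k.
\]
The term $\Fb_*(\kappa)\varrho_\kappa$ is at most $3CKB_K/s_0$ if $\kappa=K$. If $\kappa>K$, it is at most $C\kappa\Fb_*(\kappa-1)\leq12C^2(\kappa-1)s_{\kappa-1}/s_0$.

Let $\Sigma$ be the sum of $T\Ind{T>K}$ over the full lengths $T$ of the $s_0$ sojourns begun. Both $\sum_{k\geq K}s_k$ and $\max_{k\geq K}ks_k$ are at most $\Sigma$. Altogether,
\[
\sum_{k\geq K}\Fb_*(k)\leq\frac{24C^2\Sigma+3CKB_K}{s_0}.
\]
By the strong law, the right side tends to $24C^2\sum_{k>K}kF_\circ(\{k\})$. This proves \eqref{eq:ui}.

\emph{Necessity.} Suppose point 1 fails. If $F_0$ has infinite mean, take $b_k=k^2$. Then $\mu=\infty$ by Remark \ref{rem:mart}, and Proposition \ref{prop:uniform} applies.

Now let $F_0$ have a finite mean, so that we are in case (I). Choose increasing integers $b_k\geq k^2$ with $b_{k+1}\geq a_1+\cdots+a_k$. This can be done recursively, since $a_k=b_kF_0(\{k\})/\Fb_0(k)$. The resulting precision is regular. Choose $1\leq k_1<k_2<\cdots$ with $\varrho_{k_\ell}\geq4^\ell k_\ell$. Let $F_\circ^j$ put mass $2^{-\ell}/k_\ell$ at $k_\ell+1$ for each $\ell\geq1$, and the remaining mass at $1$. Its mean is finite. Let all the other states have holding time $1$, and take any admissible $\mathbf P_\circ$. For $i\neq j$, only $V_1^i$ is updated, and the posterior of $\mu^i$ concentrates at $1$.

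Write $k=k_\ell$. Let $u_\ell$ be the first time at which $b_{k+1}$ sojourns in $j$ longer than $k$ have been completed. At this time no sojourn in $j$ is censored, and $s_k=b_{k+1}$. The count $s_0$ has mean at most $2^\ell kb_{k+1}$. By Markov's inequality and the Borel--Cantelli lemma, $s_k/s_0\geq1/(\ell^22^\ell k)$ for all large $\ell$. Moreover,
\[
\Fb_*(k)\geq\prod_{r=1}^k\frac{s_r}{a_r+s_{r-1}}\geq\frac{s_k}{s_0}\exp\Big(-\frac1{s_k}\sum_{r\leq k}a_r\Big)\geq\frac{s_k}{3s_0}.
\]
For $r>k$, the posterior mean of $V_r$ is at least $b_r/(w_r+n_r)\geq(b_r/w_r)\exp(-n_r/b_r)$. Also, $\sum_{r>k}n_r/b_r\leq s_k/b_{k+1}=1$. Hence, for large $\ell$,
\[
\E{\mu^j|S_{0:u_\ell}}\geq\frac{\Fb_*(k)\varrho_k}3\geq\frac{2^\ell}{9\ell^2}\to\infty.
\]
Expanding $(\mu^j)^2$ and using \eqref{eq:second}, we get
\[
\E{(\mu^j)^2|S_{0:u_\ell}}\leq\E{\mu^j|S_{0:u_\ell}}^2\prod_{r\geq1}\Big(1+\frac1{b_r+s_r}\Big).
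\]
The product tends to $1$, because $b_r\geq r^2$ and every $s_r\to\infty$. By Chebyshev's inequality, $\mu^j\to\infty$ in posterior probability along $(u_\ell)$. So $\pi_{u_\ell}(j)\to1$, whereas $\nu_j<1$.
\end{proof}

Some restriction on the precision is unavoidable, even for a geometric centering distribution.

\begin{proposition}
For every $F_0$, there is a precision for which the prior is not long-range consistent.
\end{proposition}

\begin{proof}
Set $k_1=1$ and $q_0=1$. Recursively, put $\beta_\ell=\Fb_0(k_\ell)/\Fb_0(k_\ell-1)$, choose $k_{\ell+1}>k_\ell$ with $k_{\ell+1}q_{\ell-1}\beta_\ell\geq\ell$, and put $q_\ell=2^{-\ell}/k_{\ell+1}$. Let $\Fb_\circ^j(k)=q_\ell$ for $k_\ell\leq k<k_{\ell+1}$. This law has a finite mean. Complete the couple as in the previous proof.

For $k\notin\{k_1,k_2,\ldots\}$, choose $c(k)$ so that $a_k=2^{-k}$. Given $c(k_1),\ldots,c(k_{\ell-1})$, choose $N_\ell\geq\ell$ so large that two things hold, with probability at least $1-2^{-\ell}$, when the $N_\ell$-th sojourn in $j$ ends. First, some sojourn in $j$ has exceeded $k_\ell$. Second, the event $\Fb^j(k_\ell-1)\geq q_{\ell-1}/2$ has posterior probability at least $1-1/\ell$. Then choose $c(k_\ell)$ so large that, after any $N_\ell$ sojourns, the event $V_{k_\ell}^j\geq\beta_\ell/2$ has posterior probability at least $1-1/\ell$.

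Almost surely, both things hold for all large $\ell$. For $k_\ell<k<k_{\ell+1}$ we then have $s_k\geq1$ and $n_k=0$, so $1-V_k^j$ has posterior mean at most $2^{-k}$. Thus $\mu^j\geq k_{\ell+1}\Fb^j(k_{\ell+1}-1)\geq\ell/8$ with posterior probability tending to one. In case (I), this gives $\limsup_u\pi_u(j)=1$. In the other cases, Proposition \ref{prop:uniform} applies.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Constant precision}

For constant $c$, each $F^i$ is a Dirichlet process with base measure $cF_0$. Here $D=\infty$, since $b_k$ is bounded and the hazards of $F_0$ are not summable. By the criterion of \citet{Feigin}, the means are finite if and only if $\sum_kF_0(\{k\})\log k<\infty$. We are in case (I) if this series converges, and in case (III) otherwise.

The simulation of \citet{APM} uses a constant precision and a geometric $F_0$, whose mean residual life is constant. Theorems \ref{thm:main} and \ref{thm:cons} prove both features observed there, for every admissible data-generating couple.

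Now suppose that the series diverges and that state $i$ has its own constant precision $c^i$. Then, for every history,
\[
\lim_{h\to\infty}P_h(j)=c^j\Big/\sum_ic^i.
\]
To see this, write $F^i(\{k\})=G_k^i/\sum_rG_r^i$ with independent $G_k^i\sim Gamma(c^iF_0(\{k\}),1)$. Put $Z_t^i=\sum_kG_k^i\min(k,t+1)$, which is $\mu^i(t)$ times a factor that does not depend on $t$. By Theorem \ref{thm:leader}, $Z_t^j/\sum_iZ_t^i-\Ind{J_t=j}\to0$ in probability. The fractions $G_k^j/\sum_iG_k^i$ are independent of the totals $\sum_iG_k^i$ and have mean $c^j/\sum_ic^i$. So $Z_t^j/\sum_iZ_t^i$ has this mean too, and point 3 of Theorem \ref{thm:leader} gives the claim.

\subsection{Power-law centering}

Let $F_0$ have hazard $\alpha/(\alpha+k)$ at $k$, so that $\Fb_0(k)$ is of order $k^{-\alpha}$.

If $b_k=k$, then $a_k=\alpha$ and $D<\infty$. By Remark \ref{rem:mart}, we are in case (I) for $\alpha>1$ and in case (II) for $\alpha\leq1$.

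If $b_k=1$, then $a_k=\alpha/k$ and $D=\infty$. With $\Psi$ the digamma function, $-\log V_k$ has mean $\Psi(1+\alpha/k)-\Psi(1)\sim\pi^2\alpha/(6k)$ and variance $O(1/k)$. Kolmogorov's strong law gives $\Fb(k)=k^{-\pi^2\alpha/6+o(1)}$ almost surely. We are in case (I) for $\alpha>6/\pi^2$ and in case (III) for $\alpha<6/\pi^2$. For $\alpha=1/2$, for instance, the precision alone decides whether the data have any effect on the limiting forecast.

\section{Concluding remarks}\label{sec:end}

Under a common holding time prior, the forecasts of the semi-Markov beta-Stacy process always stabilize. Their stability is therefore no evidence that they reflect the data. In cases (II) and (III), the limit can be wrong even when the true holding times are bounded and the sample is arbitrarily long. A regular precision and a centering distribution with at most linear mean residual life exclude this.

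Some questions remain. We have no closed-form test, valid for all $(c,F_0)$, for the zero-one event that defines case (I). Theorem \ref{thm:cons} characterizes centering distributions, not the individual pairs $(c,F_0)$ that are consistent. Finally, our proofs need a finite state space. On a countable one, the random transition matrix can itself be transient or null recurrent, and this would interact with the holding times.

\end{document}
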